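\documentclass{article}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{ass}{Assumption}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newenvironment{proof}{\par\noindent{\bf Proof}. }{\hfill$\Box$\par\medskip}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\eps{\epsilon}

\title{A sharp count of the primitive directions needed in mixed integer
multiobjective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A derivative-free method for multiobjective problems with integer variables can
certify a point by polling along all primitive directions, but this means
inspecting a constant fraction of the box. We ask which directions are really
needed when the objectives are strongly convex, with ratio of Lipschitz constant
to modulus at most $R$. Define the height of a primitive vector $d\in\Z^n$ as its
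squared length times the length of the shortest integer solution $b$ of
$b^\top d=1$. For large $R$, every direction of height at most $R$ is
indispensable, already for two squared Euclidean distances. The directions of
height at most $80nR$ suffice for any number of possibly nonsmooth objectives.
For fixed $n$, it follows that the least number of directions has order
$R^{n(n-1)/(2n-1)}$. With more than $n$ objectives, that many evaluations are
needed even by adaptive randomized methods, if they rely only on dominance
comparisons. We also find the exact exponent for random quadratic problems with
at most $n$ objectives.
\end{abstract}

{\bf AMS} 90C29, 90C11, 90C56, 90C60, 11H06

\section{Introduction}

Design problems often involve conflicting criteria that are computed by a
simulation, and variables that count things. The simulation returns no
derivatives and cannot be run at fractional values of those variables. Direct
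search methods then move along integer directions, and they declare a point
optimal when no direction yields a point that dominates it. Both the strength and
the cost of this declaration depend on the directions that are tried.

The purpose of this paper is to determine which directions have to be tried. We
mainly work with the problem that remains when the continuous variables are
frozen, namely
\begin{equation}\label{prob}
\begin{array}{ll}
\min & F(x)=(f_1(x),\dots,f_q(x))^\top\\
s.t. & x\in X\cap\Z^n,
\end{array}
\end{equation}
where $n\ge2$, $X=\{x\in\R^n: l_i\le x_i\le u_i,\ i=1,\dots,n\}$, and $l_i<u_i$
are integers. General constraints and continuous variables are added in
Section~\ref{sec:mixed}.

Among derivative-free methods, searches along primitive directions were proposed
in \cite{LLR} and extended to mixed integer problems in \cite{GLLR}. Liuzzi and
Lucidi \cite{LL} combine them with a list of nondominated points, as in
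\cite{DMS}. They define local Pareto optimality in the discrete variables by
means of \emph{all} feasible primitive directions. Their algorithm DFMOINT
enlarges its set of directions towards this full set, in an order that is left
free. Larson et al.\ \cite{Larson} observe that the full set certifies global
optimality for one convex objective, and that its size quickly becomes
prohibitive. For continuous variables, the difficulty that directions of common
descent can form a very narrow cone is discussed in \cite{CDGR}.

In integer programming, sets of directions that certify optimality are called
test sets. They are known for linear objectives \cite{Graver,Scarf}, for convex
objectives of a prescribed algebraic form \cite{Hemmecke,HOW}, and for
multiobjective linear problems \cite{BP}. These constructions use the matrices
that define the problem, which a black box does not reveal. Strong convexity is
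used in \cite{Baes} to compute approximate integer minimizers of one function.

Finally, there are results on methods that only compare points. In fixed
dimension, one convex function can be minimized over the integer points of a ball
of radius $\rho$ with $O(\log\rho)$ comparisons \cite{Veselov}. For continuous
problems with many objectives, Teytaud \cite{Teytaud} shows that comparison-based
methods approximate the Pareto set hardly faster than random search.

We are not aware of an earlier description of the directions needed for a
black-box class of strongly convex objectives. Let $R$ bound the ratio between
the Lipschitz constant and the modulus of strong convexity of each objective. The
box can then have sides of order $R$, so that the neighborhood of \cite{LL} has
order $R^n$ points. Put
\[
\gamma=\frac{n(n-1)}{2n-1}.
\]
Our results are the following.
\begin{enumerate}
\item[-] Whether a direction is needed is decided, up to a factor $80n$ in $R$,
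by one arithmetic quantity, its height (Proposition~\ref{main}). The least size
of a test set is $\Theta(R^\gamma)$ (Proposition~\ref{count}). This holds already
for two squared distances, although one squared distance needs only the $2n$
coordinate directions.
\item[-] For $q>n$, deciding Pareto optimality from dominance comparisons takes
$\Theta(R^\gamma)$ evaluations, even with adaptive and random choices
(Proposition~\ref{adaptive}). For every $q\ge2$ it takes at least a power of $R$
(Proposition~\ref{few}), in contrast with the logarithmic cost for one objective.
\item[-] For $q\le n$ squared distances with random centres, the number of
directions needed has order $R^{n(q-1)/(n+q-1)}$ (Proposition~\ref{random}). Thus
the worst-case exponent is the typical one when $q=n$.
\end{enumerate}
The main tool is an inhomogeneous transference inequality of the kind proved by
H{\aa}stad \cite{Hastad} and Banaszczyk \cite{Ban}. Shortest solutions of
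$b^\top d=1$ have been studied in number theory, where their distribution is
known; see \cite{HK}. The estimates that we need are proved below.

\subsection{Notations and preliminary material}

As in \cite{LL}, $F(y)\leqq F(x)$ is the componentwise inequality, and
$[x]_{[l,u]}$ is the projection of $x$ onto $X$. A point $y$ \emph{dominates} $x$
if $F(y)\leqq F(x)$ and $F(y)\ne F(x)$. A feasible point is \emph{Pareto optimal}
if no feasible point dominates it. Norms are Euclidean, $\pi_W$ is the orthogonal
projection onto a subspace $W$, and $\langle t\rangle$ is the distance from
$t\in\R$ to $\Z$. For $v\in\Z^n$, $Q(v)$ is the smallest box containing $0$ and
$v$. Constants in $O$, $\Omega$ and $\Theta$ depend only on $n$.

\begin{definition}[The class ${\cal C}_R$]
Let $R\ge1$. A function $\phi:X\to\R$ belongs to ${\cal C}_R(X)$ if, for some
modulus $\mu>0$, the function $\phi-\frac\mu2\|\cdot\|^2$ is convex and $\phi$ is
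$\mu R$-Lipschitz on $X$.
\end{definition}

\begin{ass}\label{ass1}
The functions $f_1,\dots,f_q$ belong to ${\cal C}_R(X)$.
\end{ass}

We denote by ${\cal P}(q,R)$ the class of all problems (\ref{prob}), on all
boxes, that satisfy Assumption~\ref{ass1}. For $\phi\in{\cal C}_R(X)$ and
$x,y\in X$ we have
\[
\tfrac\mu8\|x-y\|^2\le\tfrac12(\phi(x)+\phi(y))-\phi(\tfrac{x+y}2)
\le\tfrac{\mu R}2\|x-y\|,
\]
so the diameter of $X$ is at most $4R$. A function is called \emph{spherical} if
it has the form $\|x-a\|^2+c$. Such a function belongs to ${\cal C}_R(X)$ when
its gradient has norm at most $2R$ on $X$.

\begin{definition}[Test set]
A set $D\subseteq\Z^n$ is a test set for problem (\ref{prob}) if every feasible
$x$ that is not Pareto optimal is dominated by a feasible point $x+\alpha d$,
with $d\in D$ and $\alpha$ a positive integer. It is a test set for a class if it
is a test set for each problem in the class.
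\end{definition}

A vector $d\in\Z^n$ is primitive if its components have greatest common divisor
$1$, that is, if $b^\top d=1$ has an integer solution. The next definition
measures the size of that solution.

\begin{definition}[Height]
For $d\in\Z^n\setminus\{0\}$, let
\[
\beta(d)=\min\{\|b\|: b\in\Z^n,\ b^\top d=1\},\qquad h(d)=\beta(d)\|d\|^2,
\]
with $\beta(d)=h(d)=\infty$ if $d$ is not primitive. We call $h(d)$ the height of
$d$, and we set
\[
D(H)=\{d: h(d)\le H\},\qquad D_R=D(80nR).
\]
The set of vectors in $D(H)$ whose components are all positive is denoted by
$D^+(H)$.
\end{definition}

Height and length order the directions differently. For example, $(100,1)$ has
height $10001$, while $(34,21)$ has height $1597\sqrt{233}>24000$.

\section{The bound constrained case}

We begin with the transference inequality. Up to the constant it is due to
Banaszczyk \cite{Ban}, and we give a short proof by his Gaussian method. The dual
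of a lattice $\Lambda$ is denoted by $\Lambda^*$.

\begin{lemma}\label{transf}
Let $\Lambda$ be a lattice of full rank in a Euclidean space of dimension $m$,
and let $c$ be a point at distance $\delta>0$ from $\Lambda^*$. Then some
$y\in\Lambda$ satisfies $\langle c^\top y\rangle>\delta\|y\|/(2m)$.
\end{lemma}
\begin{proof}
By scaling, we may assume $\delta^2=3a$, where $a=m/(2\pi)$. Let
$\rho(x)=e^{-\pi\|x\|^2}$. The Fourier transforms of $\rho$ and of
$\|\cdot\|^2\rho$ are $\rho$ and $(a-\|\cdot\|^2)\rho$. Poisson summation gives
\begin{align*}
A(z)&:=\sum_{y\in\Lambda}\rho(y)\cos(2\pi z^\top y)
 =\frac1{\det\Lambda}\sum_{x\in z+\Lambda^*}\rho(x),\\
M(z)&:=\sum_{y\in\Lambda}\|y\|^2\rho(y)\cos(2\pi z^\top y)
 =\frac1{\det\Lambda}\sum_{x\in z+\Lambda^*}(a-\|x\|^2)\rho(x).
\end{align*}
Hence $0<M(0)\le aA(0)$ and $-M(0)\le M(c)\le-2aA(c)$, so that
$A(0)-A(c)\ge M(0)/(2a)$. If the claim were false, every $y\in\Lambda$ would
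satisfy
\[
1-\cos(2\pi c^\top y)\le2\pi^2\langle c^\top y\rangle^2
\le\frac{2\pi^2\delta^2}{4m^2}\|y\|^2=\frac3{8a}\|y\|^2 .
\]
This gives $A(0)-A(c)\le3M(0)/(8a)$, a contradiction.
\end{proof}

If $v$ is not primitive, the segment from $0$ to $v$ contains a further integer
point. We now show that this is almost true when $\beta(v)$ is large.

\begin{lemma}\label{onestep}
Let $v\in\Z^n$ with $\|v\|>1$. Then $w\in Q(v)\cap\Z^n$ and $t\in(0,1/2]$ exist
such that $\|w-tv\|\le3nt/\beta(v)$.
\end{lemma}
\begin{proof}
If the components of $v$ have a common divisor $g\ge2$, take $w=v/g$ and $t=1/g$.
Otherwise, let $E=v^\perp$. The lattice $\Lambda=\pi_E(\Z^n)$ has dual
$\Lambda^*=\Z^n\cap E$. Choose $b\in\Z^n$ with $b^\top v=1$ and put $c=\pi_Eb$.
For $z\in\Lambda^*$ we have $(b-z)^\top v=1$, and therefore
\[
\|c-z\|^2=\|b-z\|^2-\|v\|^{-2}\ge\beta(v)^2-\tfrac12\ge\tfrac12\beta(v)^2 .
\]
By Lemma~\ref{transf}, there is $w=tv+y\in\Z^n$, with $y\in E$, such that
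\[
\langle c^\top y\rangle>\frac{\beta(v)\|y\|}{2\sqrt2\,(n-1)} .
\]
Since $b^\top w=t+c^\top y$ is an integer, the left-hand side equals
$\langle t\rangle$. After replacing $w$ by $\pm w+jv$ for a suitable $j\in\Z$, we
have $t=\langle t\rangle\in(0,1/2]$ and $\|w-tv\|\le3nt/\beta(v)$. Finally, we
project $w$ onto $Q(v)$. This keeps $w$ integer and does not increase its
distance from $tv\in Q(v)$.
\end{proof}

\begin{lemma}\label{iter}
Let $v\in\Z^n\setminus D_R$ with $0<\|v\|\le4R$. Then $d\in D_R\cap Q(v)$ and
$s\in(0,1/2]$ exist such that $\|d-sv\|\le s\|v\|^2/(8R)$.
\end{lemma}
\begin{proof}
Let $\eps=3/(80R)$. We prove the stronger bound $3\eps s\|v\|^2$ by induction on
the integer $\|v\|^2$. Unit vectors belong to $D_R$, so Lemma~\ref{onestep}
applies. Since $h(v)>80nR$, it gives $w$ and $t$ with
\[
\|w-tv\|\le\eps t\|v\|^2\le0.15\,t\|v\| .
\]
In particular $w\ne0$, and
$\|w\|^2\le(1.15\,t)^2\|v\|^2\le\frac23t\|v\|^2$. If $w\in D_R$, take $d=w$ and
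$s=t$. Otherwise, the induction hypothesis gives
$d\in D_R\cap Q(w)\subseteq Q(v)$ and $s'\in(0,1/2]$ with
$\|d-s'w\|\le3\eps s'\|w\|^2$. With $s=s't$ we obtain
\[
\|d-sv\|\le3\eps s'\|w\|^2+s'\eps t\|v\|^2\le3\eps s\|v\|^2 .
\]
\end{proof}

The direction just found depends only on $v$. It therefore serves all functions
of the class at once, which is what Pareto dominance requires.

\begin{proposition}\label{descent}
Let Assumption~\ref{ass1} hold, and let $x\ne y$ be points of $X\cap\Z^n$.
\begin{itemize}
\item[(i)] There are $d\in D_R$ and $s\in(0,1]$ such that $x+d\in X$ and
\[
f_i(x+d)\le(1-s)f_i(x)+sf_i(y),\qquad i=1,\dots,q .
\]
\item[(ii)] If $y-x\notin D_R$, there are $d\in D_R$, $t\in(1/4,1/2]$ and
$\alpha\in\{1,2,4,\dots\}$, with $\alpha\le3R$, such that
\[
f_i([x+\alpha d]_{[l,u]})\le(1-t)f_i(x)+tf_i(y)-\mu_i/32,\qquad i=1,\dots,q,
\]
where $\mu_i$ is the modulus of $f_i$.
\end{itemize}
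\end{proposition}
\begin{proof}
Let $v=y-x$. If $v\in D_R$, point (i) holds with $d=v$ and $s=1$. Otherwise, take
$d$ and $s$ from Lemma~\ref{iter}; then $x+d\in X$ because $d\in Q(v)$. Let
$\alpha$ be a positive integer with $t=\alpha s\le1/2$. The point
$z=[x+\alpha d]_{[l,u]}$ is within distance $t\|v\|^2/(8R)$ of $x+tv\in X$. By
Lipschitz continuity and strong convexity,
\begin{align*}
f_i(z)&\le(1-t)f_i(x)+tf_i(y)-\tfrac{\mu_i}2t(1-t)\|v\|^2+\tfrac{\mu_i}8t\|v\|^2\\
&\le(1-t)f_i(x)+tf_i(y)-\tfrac{\mu_i}8t\|v\|^2 .
\end{align*}
The choice $\alpha=1$ gives (i). For (ii), choose the power of two $\alpha$ for
which $t\in(1/4,1/2]$, and note that
$\alpha\le\|\alpha d\|\le t\|v\|(1+\|v\|/(8R))\le3R$.
\end{proof}

We can now say which directions are needed.

\begin{proposition}\label{main}
\begin{itemize}
\item[(i)] For every $q\ge1$, $D_R$ is a test set for ${\cal P}(q,R)$, and unit
stepsizes suffice.
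\item[(ii)] Let $R\ge64n$. For every $v\in D(R)$, there is a problem in
${\cal P}(2,R)$ with spherical objectives in which $v$ is the only feasible point
that dominates the origin. Hence every test set for ${\cal P}(q,R)$, $q\ge2$,
contains $D(R)$.
\end{itemize}
\end{proposition}
\begin{proof}
\underline{Point (i)}. If $y$ dominates $x$, so does the point $x+d$ of
Proposition~\ref{descent}(i).

\underline{Point (ii)}. Let $X=[-N,N]^n$ with $N=\lfloor\sqrt R\rfloor$. This box
contains $v$ and has diameter at most $R/4$. Choose $b\in\Z^n$ with $b^\top v=1$
and $\|b\|=\beta(v)$, and define
\begin{equation}\label{pair}
\begin{array}{l}
f_1(x)=\|x-v\|^2+(\|v\|^2-\tfrac12)\,b^\top x,\\[2pt]
f_2(x)=\|x\|^2-(\|v\|^2+\tfrac12)\,b^\top x .
\end{array}
\end{equation}
Both gradients have norm at most $R/2+\frac32h(v)\le2R$ on $X$. Moreover,
$f_i(v)=f_i(0)-\frac12$ for $i=1,2$. Let $x$ be an integer point other than $0$
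and $v$. If $b^\top x\ge1$, then $f_1(x)\ge\|v\|^2+\frac12>f_1(0)$. If
$b^\top x\le0$, then $f_2(x)\ge1>f_2(0)$. So only $v$ dominates the origin. Since
$v$ is primitive, every test set contains it. For $q>2$, repeat an objective.
\end{proof}

One spherical function is separable, so the coordinate directions are a test set
for it. On the other hand, with the functions (\ref{pair}),
\begin{equation}\label{maxf}
\phi=\max\{f_1-f_1(0),\,f_2-f_2(0)\}
\end{equation}
belongs to ${\cal C}_R(X)$. Hence every test set for ${\cal P}(1,R)$ also
contains $D(R)$. For test sets, a second objective and nonsmoothness are
therefore equally costly.

It remains to count the directions of bounded height.

\begin{proposition}\label{count}
As $H\to\infty$, both $|D(H)|$ and $|D^+(H)|$ are $\Theta(H^\gamma)$. Hence, for
every $q$, the least size of a test set for ${\cal P}(q,R)$ is
$\Theta(R^\gamma)$. For $q\ge2$, the same holds if only spherical objectives are
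allowed.
\end{proposition}
\begin{proof}
\underline{Upper bound}. Let $U=H^{1/(2n-1)}$ and $L_0=U^{n-1}$, so that
$UL_0^2=H$. There are $O(L_0^n)=O(H^\gamma)$ integer vectors of length at most
$L_0$. For any other $v\in D(H)$ there is a primitive $b$ with
\[
b^\top v=1,\qquad\|b\|\le U,\qquad\|v\|\le L_b:=\sqrt{H/\|b\|}.
\]
Fix $b$, and suppose that $m=|b_n|$ is the largest absolute value of its
components. Then $L_b\ge L_0\ge m\ge\|b\|/\sqrt n$. The vector $v$ is determined
by $(v_1,\dots,v_{n-1})$, which solves $\sum_{i<n}b_iv_i\equiv1\pmod m$. Since
$b$ is primitive, this congruence has $m^{n-2}$ solutions modulo $m$. Each of them
has at most $(3L_b/m)^{n-1}$ representatives in $[-L_b,L_b]^{n-1}$. The number of
such $v$ is thus at most a constant times
\[
\sum_{0<\|b\|\le U}\frac{L_b^{n-1}}{\|b\|}
=H^{\frac{n-1}2}\sum_{0<\|b\|\le U}\|b\|^{-\frac{n+1}2}
=O\big((HU)^{\frac{n-1}2}\big)=O(H^\gamma).
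\]

\underline{Lower bound}. Let $L$ be a positive integer. At least
$L^n-\sum_{g\ge2}(L/g)^n>L^n/3$ vectors in $\{1,\dots,L\}^n$ are primitive. By
symmetry, in at least $L^n/(3n)$ of them the last component is a largest one. Call
such a vector $v$ \emph{bad} if $\beta(v)>B:=54n^2L^{1/(n-1)}$, and put
$\eps=3n/B<1$.

Let $v$ be bad and $m=v_n$. Lemma~\ref{onestep} gives $w$ and $t\le1/2$ with
$\|w-tv\|\le t\eps$. The integer $j=w_n$ satisfies $|j-tm|<tm$, so $0<j<m$. For
$i<n$ we have
\begin{equation}\label{cong}
\langle jv_i/m\rangle\le|w_i-tv_i|+|tm-j|\,v_i/m\le2t\eps\le\eps .
\end{equation}
Fix $m$ and $j$, and let $m'=m/\gcd(j,m)\ge2$. If $\eps m'<1$, then (\ref{cong})
forces $m'$ to divide every component of $v$, which is impossible. Otherwise,
(\ref{cong}) leaves at most $(m/m')(2\eps m'+1)\le3\eps m$ values for each $v_i$.
The number of bad vectors is therefore at most
\[
\sum_{m\le L}m(3\eps m)^{n-1}\le L^{n+1}(3\eps)^{n-1}
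=\frac{L^n}{(6n)^{n-1}}\le\frac{L^n}{6n}.
\]
At least $L^n/(6n)$ vectors remain, and their height is at most
$nL^2B=54n^3L^{(2n-1)/(n-1)}$. Taking the largest $L$ for which this is at most
$H$ gives $|D^+(H)|=\Omega(H^\gamma)$.

The statements on test sets follow from Proposition~\ref{main} and (\ref{maxf}).
\end{proof}

This suggests how to enlarge the set of directions in Phase 2.B of DFMOINT.
Generating directions by increasing height requires no knowledge of $R$. It
reaches a test set after a number of directions that is optimal, up to a factor
depending on $n$, for all $R$ at once. Generating them by increasing length takes
$\Omega(R^{n/2})$ directions, since $(\lfloor\sqrt{R-1}\rfloor,1,0,\dots,0)$
belongs to $D(R)$. This is worse by the factor $R^{n/(4n-2)}$.

\section{General constraints and the penalty approach}\label{sec:mixed}

In this section $x=(x_c,x_z)$, where $x_c$ ranges over a convex set $X_c$ and
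$x_z\in X\cap\Z^n$. We minimize $F(x)$ subject to $g_j(x)\le0$, $j=1,\dots,m$.

\begin{ass}\label{ass2}
For each $\phi\in\{f_1,\dots,f_q,g_1,\dots,g_m\}$, there is $\mu>0$ such that
$\phi-\frac\mu2\|x_z\|^2$ is convex on $X_c\times X$ and $\phi$ is
$\mu R$-Lipschitz with respect to $x_z$.
\end{ass}

\begin{proposition}\label{mixed}
Let Assumption~\ref{ass2} hold. Let the feasible point $x$ be dominated by a
feasible point $y$ with $y_z\ne x_z$. Then $x$ is dominated by a feasible point
$x'$ such that $x'_z-x_z\in D_R$ and $x'_c$ lies on the segment from $x_c$ to
$y_c$.
\end{proposition}
\begin{proof}
Let $v=y_z-x_z$. If $v\in D_R$, take $x'=y$. Otherwise, take $d$ and $s$ from
Lemma~\ref{iter} and set $x'=(x_c+s(y_c-x_c),\,x_z+d)$. This point differs from
$x+s(y-x)$ only in its integer part, and by at most $s\|v\|^2/(8R)$. The
computation in Proposition~\ref{descent} gives
$\phi(x')\le(1-s)\phi(x)+s\phi(y)$ for every objective and constraint function
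$\phi$. Hence $x'$ is feasible and dominates $x$.
\end{proof}

Taking $y_c=x_c$, we see that $D_R$ certifies local Pareto optimality with
respect to the discrete variables in the sense of \cite{LL}. For global Pareto
optimality, it is enough to search the continuous variables for the integer parts
in $x_z+(D_R\cup\{0\})$.

Now suppose that each $g_j$ is merely convex and $G_j$-Lipschitz with respect to
$x_z$. The penalty functions of \cite{LL},
\[
Z_i(x;\eps)=f_i(x)+\frac1\eps\sum_{j=1}^m\max\{0,g_j(x)\},
\]
retain the moduli $\mu_i$ of the objectives. Hence Proposition~\ref{mixed}
applies to the penalized problem, with $R$ replaced by
$R+\sum_jG_j/(\eps\min_i\mu_i)$.

\section{The algorithm}

We return to problem (\ref{prob}). The following method combines the directions
in $D_R$ with doubling stepsizes, which are also used in the discrete search of
\cite{LL}.

\medskip\noindent
{\bf Algorithm 1}. Let $x_0\in X\cap\Z^n$. For $k=0,1,\dots$
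\begin{enumerate}
\item Evaluate $F$ on
$S_k=\{[x_k+2^jd]_{[l,u]}: d\in D_R,\ j=0,1,\dots,\lfloor\log_23R\rfloor\}$.
\item If no point of $S_k$ dominates $x_k$, stop.
\item Let $x_{k+1}$ be a point of $S_k$ that dominates $x_k$ and is not dominated
by any point of $S_k$.
\end{enumerate}

\subsection{Convergence analysis}

Step 3 is well defined, because dominance is transitive and $S_k$ is finite. The
next proof adapts the geometric decrease argument for greedy augmentation
\cite{HOW} to a partial order.

\begin{proposition}\label{conv}
Under Assumption~\ref{ass1}, Algorithm 1 stops at a Pareto optimal point $x_K$
with $F(x_K)\leqq F(x_0)$, where $K\le1+q\,(1+\log_{4/3}(96R^2))$. It uses
$O(qR^\gamma\log^2(2R))$ evaluations.
\end{proposition}
\begin{proof}
No point is visited twice, so the algorithm stops. The last point $y=x_K$ is
Pareto optimal by Proposition~\ref{main}(i). The quantities
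$\Delta_i(k)=(f_i(x_k)-f_i(y))/\mu_i$ lie in $[0,4R^2]$ and do not increase with
$k$.

Let $k\le K-2$. Then $y$ dominates $x_{k+1}$, so $y\notin S_k$ and
$y-x_k\notin D_R$. Proposition~\ref{descent}(ii) gives $z\in S_k$ with
$(f_i(z)-f_i(y))/\mu_i\le\frac34\Delta_i(k)-\frac1{32}$ for all $i$. Since $z$
does not dominate $x_{k+1}$, some index $i$ has $f_i(x_{k+1})\le f_i(z)$. For this
index,
\[
0\le\Delta_i(k+1)\le\tfrac34\Delta_i(k)-\tfrac1{32},
\]
and in particular $\Delta_i(k)\ge1/24$. A given index can therefore occur at most
$1+\log_{4/3}(96R^2)$ times. The bound on evaluations follows from
Proposition~\ref{count}.
\end{proof}

For methods that keep a list, the natural stopping condition is that no neighbor
of the list can improve it, as for the Pareto local optimum sets of \cite{PSS}.
With the directions in $D_R$, such a list yields the whole Pareto front.

\begin{proposition}\label{list}
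Let Assumption~\ref{ass1} hold and let $\emptyset\ne L\subseteq X\cap\Z^n$.
Suppose that, whenever $x\in L$, $d\in D_R$ and $x+d\in X$, some $x'\in L$
satisfies $F(x')\leqq F(x+d)$. Then $F(y)\in F(L)$ for every Pareto optimal $y$.
\end{proposition}
\begin{proof}
Let $x$ minimize $\psi(\cdot)=\max_i(f_i(\cdot)-f_i(y))$ over $L$. If
$\psi(x)>0$, Proposition~\ref{descent}(i) gives $d\in D_R$ with
$\psi(x+d)\le(1-s)\psi(x)<\psi(x)$. The hypothesis then gives $x'\in L$ with
$\psi(x')<\psi(x)$, a contradiction. Hence $F(x)\leqq F(y)$, and equality holds
because $y$ is Pareto optimal.
\end{proof}

For $R\ge64n$, no direction of $D(R)$ can be omitted here either. To see this,
take all objectives equal to (\ref{maxf}) and $L=\{0\}$.

\subsection{A lower bound for adaptive methods}

A test set is fixed in advance. One may hope to do better by adapting the trial
points to the outcomes observed, as is possible for one objective.

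\begin{definition}[Dominance-based method]
A dominance-based method knows $X$, $q$ and $R$. It evaluates points of
$X\cap\Z^n$ one at a time, chosen adaptively and possibly at random. For each
ordered pair $(x,y)$ of evaluated points it learns whether $F(x)\leqq F(y)$, and
it learns nothing else. It \emph{tests optimality} on ${\cal P}(q,R)$ if, for each
problem in the class and each given feasible point, it decides with error
probability at most $1/3$ whether the point is Pareto optimal.
\end{definition}

By Proposition~\ref{main}(i), optimality can be tested with $|D_R|+1$
evaluations. For $q>n$, this order cannot be improved.

\begin{proposition}\label{adaptive}
Let $q\ge n+1$ and $R\ge16n^3$. There is a problem in ${\cal P}(q,R)$, with
spherical objectives, on which every dominance-based method that tests optimality
makes at least $\frac13|D^+(R/(2n))|=\Omega(R^\gamma)$ evaluations in
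expectation.
\end{proposition}
\begin{proof}
We may assume $q=n+1$. Let $X=[0,N]^n$ with $N=\lfloor\sqrt R\rfloor$, and let
the origin be the point to be tested. The diameter $\Delta$ of $X$ satisfies
$\Delta\le\sqrt{nR}\le R/(4n)$. We shall use the fact that a regular simplex
inscribed in the unit sphere of $\R^m$ has inradius $1/m$. Its vertices $\nu^i$
therefore satisfy $\max_i(\nu^i)^\top y\ge\|y\|/m$ for all $y\in\R^m$.

First, take the $n+1$ vertices $\omega^i$ of such a simplex in $\R^n$, and let
$f^0_i(x)=\|x\|^2+R(\omega^i)^\top x$. For $x\in X$ and $d\ne0$,
\[
\max_i\,\big(f_i^0(x+d)-f_i^0(x)\big)\ge(R/n-2\Delta)\|d\|>0 .
\]
So no two distinct points of $X$ are comparable under $F^0$.

Next, let $v\in D^+(R/(2n))$, and note that $v\in X$. Take the $n$ vertices
$\nu^i$ of such a simplex in $v^\perp$, and define $F^v$ by
\begin{align*}
f_i^v(x)&=\|x\|^2-v^\top x+R(\nu^i)^\top x,\qquad i=1,\dots,n,\\
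f_{n+1}^v(x)&=\|x\|^2-Rv^\top x/\|v\| .
\end{align*}
All gradients of $F^0$ and $F^v$ have norm at most $2\Delta+R\le2R$ on $X$. Under
$F^v$, the point $v$ dominates the origin. We claim that these are the only two
distinct comparable points of $X\cap\Z^n$.

Let $x,x+d\in X\cap\Z^n$, with $d\ne0$ and $F^v(x+d)\leqq F^v(x)$. Write $d=tv+y$
with $y\in v^\perp$. We use the objective $i\le n$ that maximizes
$(\nu^i)^\top y$, together with $2|x^\top y|\le R\|y\|/(2n)$, and obtain
\begin{equation}\label{lens}
\frac R{2n}\|y\|\le t(1-t)\|v\|^2-2t\,x^\top v .
\end{equation}
Suppose that $t\le0$. The right-hand side is then at most $2\Delta|t|\|v\|$, so
$\|y\|\le|t|\|v\|$. Hence $t<0$, $\|d\|\le2|t|\|v\|$, and
\[
f^v_{n+1}(x+d)-f^v_{n+1}(x)\ge(R-4\Delta)|t|\|v\|>0,
\]
a contradiction. Thus $t>0$. Since $x^\top v\ge0$, (\ref{lens}) gives $t\le1$.
Choose $b\in\Z^n$ with $b^\top v=1$ and $\|b\|=\beta(v)$. By (\ref{lens}) and
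$h(v)\le R/(2n)$, we have $|b^\top y|\le t(1-t)$. If $t<1$, the integer
$b^\top d=t+b^\top y$ would lie in $[t^2,t(2-t)]\subset(0,1)$. Hence $t=1$, and
(\ref{lens}) gives $y=0$ and $x^\top v=0$. Since $v$ has positive components,
$x=0$. This proves the claim.

With the same random choices, the runs of a method on $F^0$ and on $F^v$ coincide
until $v$ is evaluated. The correct answers for the two problems differ. So the
run on $F^0$ evaluates $v$ with probability at least $1/3$. Summing over $v$ and
using Proposition~\ref{count} completes the proof.
\end{proof}

A method that finds a Pareto optimal $y$ with $F(y)\leqq F(x_0)$ also tests
$x_0$, at the cost of two more evaluations. For fixed $q>n$, Algorithm 1 is
therefore optimal among dominance-based methods, up to a factor $O(\log^2R)$.

\section{Results on random test problems}

The problems used above for lower bounds are tuned to the integer lattice. We now
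show that many directions are also needed without any tuning.

\paragraph{Test problems.}
Let $2\le q\le n$, and put
\[
k=q-1,\qquad\gamma_k=\frac{nk}{n+k},
\]
so that $\gamma_{n-1}=\gamma$. For a large integer $N$, let $a_1,\dots,a_q$ be
independent and uniform in the ball of radius $N$ about the origin. We consider
\begin{equation}\label{rand}
f_i(x)=\|x-a_i\|^2,\qquad X=[-2N,2N]^n .
\end{equation}
This problem belongs to ${\cal P}(q,3\sqrt nN)$. Let $\bar a$ be the mean of the
$a_i$, and let $W$ be the span of their differences. Almost surely $W$ has
dimension $k<n$, and its distribution is invariant under rotations. We set
$r=KN^{k/(n+k)}$, where $K\ge1$ is a constant, so that
\begin{equation}\label{scales}
r^n=K^nN^{\gamma_k},\qquad(r/N)^k=K^kN^{-\gamma_k}.
\end{equation}
Throughout, $N$ is so large that $\sqrt n\le r\le N/9$.

\begin{lemma}\label{far}
There is an event $\cal E$, of probability $1-O(K^{-n-k})$, on which the
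following holds. If $x\in\R^n$ is at distance at least $7r$ from the convex hull
$P$ of the $a_i$, then some $d\in\Z^n$ with $\|d\|\le3r$ satisfies
$f_i(x+d)<f_i(x)$ for all $i$.
\end{lemma}
\begin{proof}
Let $A=(N/r)\pi_W+\pi_{W^\perp}$. Let $\cal E$ be the event that
$\|A^{-1}z\|>n/r$ for all $z\in\Z^n\setminus\{0\}$. If $\cal E$ fails, some
nonzero $z\in\Z^n$ has $\|z\|\le nN/r^2$ and $\|\pi_{W^\perp}z\|\le n/r$. For
fixed $z$, the second inequality has probability $O((r\|z\|)^{k-n})$, by
rotational invariance. Summing over $z$, we find that $\cal E$ fails with
probability
\[
O\big(r^{k-n}(N/r^2)^k\big)=O(K^{-n-k}).
\]

On $\cal E$, Lemma~\ref{transf} applied to $\Lambda=A^{-1}\Z^n$ shows that every
point is within distance $r$ of $\Lambda^*=A\Z^n$. Let $p$ be the point of $P$
nearest to $x$, let $\rho=\|p-x\|\ge7r$, and let $e=(p-x)/\rho$. There is then an
integer vector $d=2re+y$ with $\|Ay\|\le r$. In particular, $\|y\|\le r$ and
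$\|\pi_Wy\|\le r^2/N$. We have $e^\top(a_i-p)\ge0$, $a_i-p\in W$ and
$\|a_i-p\|\le2N$. Hence
\[
d^\top(a_i-x)=\rho\,d^\top e+d^\top(a_i-p)\ge\rho r-2r^2\ge5r^2>\tfrac12\|d\|^2 .
\]
This is the claim, because $f_i(x+d)-f_i(x)=\|d\|^2-2d^\top(a_i-x)$.
\end{proof}

\begin{lemma}\label{near}
Fix $d\ne0$ and $\sigma>0$. Consider the event that $F(x+\alpha d)\leqq F(x)$ for
some $\alpha>0$ and some $x\in\R^n$ with $\|x-\bar a\|\le\sigma$. Its probability
is $O((\sigma/N)^k)$.
\end{lemma}
\begin{proof}
On this event the numbers $d^\top(a_i-x)$ are nonnegative, and their sum is at
most $q\sigma\|d\|$. Hence $|d^\top(a_i-a_1)|\le q\sigma\|d\|$ for
$i=2,\dots,q$. Given $a_1$, these are $k$ independent events, each of probability
$O(\sigma/N)$.
\end{proof}

\paragraph{Results on test sets.}

\begin{proposition}\label{random}
For each $\eta\in(0,1)$ there is $C=C(n,\eta)$ such that the following hold for
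all large $N$.
\begin{itemize}
\item[(i)] With probability at least $1-\eta$, the primitive vectors of length at
most $CN^{k/(n+k)}$ form a test set for (\ref{rand}). Their number is at most a
constant times $N^{\gamma_k}$.
\item[(ii)] Any fixed set $D\subseteq\Z^n$ is a test set for (\ref{rand}) with
probability at most $\eta+C|D|N^{-\gamma_k}$.
\end{itemize}
\end{proposition}
\begin{proof}
Choose $K$ so that $\cal E$ has probability at least $1-\eta$. Projection onto
$X$ preserves integrality and does not increase the distance to any point of $X$.
So, on $\cal E$, a feasible $x$ at distance $\rho\ge7r$ from $P$ is dominated by a
feasible point within distance $3r$ of $x$.

\underline{Point (i)}. It remains to consider a dominated point $x$ with
$\rho<7r$. If $x+d$ dominates $x$, then $\|d\|^2\le2d^\top(a-x)$ for
$a=a_1,\dots,a_q$, and hence for every $a\in P$. Thus $\|d\|\le2\rho<14r$. On
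$\cal E$, the primitive vectors of length at most $14r$ are therefore a test set.
Their number is bounded by (\ref{scales}).

\underline{Point (ii)}. Let $e$ be a unit vector orthogonal to $W$, and let $x$ be
an integer point nearest to $\bar a+8re$. Then $x\in X$, $\|x-\bar a\|\le9r$, and
$x$ is at distance at least $7r$ from $P$. On $\cal E$ it is dominated. If $D$ is
a test set, the event of Lemma~\ref{near} then occurs for some nonzero $d\in D$,
with $\sigma=9r$. The union bound and (\ref{scales}) give the result.
\end{proof}

\paragraph{Results on adaptive methods.}
The same lemmas cover the values of $q$ left out by Proposition~\ref{adaptive}.

\begin{proposition}\label{few}
Let $2\le q\le n$. If a dominance-based method tests optimality on
${\cal P}(q,R)$ with at most $T$ evaluations, then $T=\Omega(R^{\gamma_k/2})$ as
$R\to\infty$. In particular, $T=\Omega(R^{n/(2n+2)})$ for two objectives.
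\end{proposition}
\begin{proof}
Let $N=\lfloor R/4\rfloor$, and fix $K$ so that $\cal E$ has probability at least
$11/12$. Let $e$ be a random unit vector orthogonal to $W$. On the box
$[-\lceil3r\rceil,\lceil3r\rceil]^n$, consider the two random problems with
objectives $\|x-(a_i-\bar a+c)\|^2$, where $c=0$ or $c=7re$. Both belong to
${\cal P}(q,R)$ for large $R$. In the first, the origin minimizes the sum of the
objectives and so is Pareto optimal. In the second, the origin is dominated on
$\cal E$, by Lemma~\ref{far}. The method therefore declares the origin optimal
with probabilities that differ by at least
$\frac23-(\frac13+\frac1{12})=\frac14$.

Now fix the random choices of the method. Let it run for at most $T$ evaluations
while being told that all distinct points are incomparable. The resulting points
do not depend on the $a_i$, and they lie within distance $O(r)$ of $c$. By
Lemma~\ref{near}, in either problem some pair of them is comparable with
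probability $O(T^2N^{-\gamma_k})$. Apart from these events, the method answers in
the same way for both problems. Hence $T^2=\Omega(N^{\gamma_k})$.
\end{proof}

\section{Conclusions}

We have identified the primitive directions needed to certify Pareto optimality
for strongly convex objectives. They are the directions of height at most $R$, up
to a factor $80n$ that we have not tried to optimize, and their number has order
$R^{n(n-1)/(2n-1)}$. The same directions let a list recover the whole Pareto
front, and they also serve in the presence of continuous variables and penalized
convex constraints. Random problems with $n$ objectives need as many directions,
up to a constant. With more than $n$ objectives, adaptivity does not help a
method that only compares points.

The counts are asymptotic for fixed $n$, and we make no claim about practical
performance. The lower bounds do not cover methods that build their directions
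from the numerical values of the objectives. For $2\le q\le n$, the worst-case
cost of a dominance-based test is only located between
$\Omega(R^{\gamma_{q-1}/2})$ and $O(R^\gamma)$, and its exact order remains open.

\begin{thebibliography}{99}\small
\bibitem{Baes} M.~Baes, A.~Del Pia, Y.~Nesterov, S.~Onn, R.~Weismantel.
Minimizing Lipschitz-continuous strongly convex functions over integer points in
polytopes. \emph{Math. Program.} 134, 2012.
\bibitem{Ban} W.~Banaszczyk. New bounds in some transference theorems in the
geometry of numbers. \emph{Math. Ann.} 296, 1993.
\bibitem{BP} V.~Blanco, J.~Puerto. Partial Gr\"obner bases for multiobjective
integer linear optimization. arXiv:0709.1660.
\bibitem{CDGR} A.~L. Cust\'odio, Y.~Diouane, R.~Garmanjani, E.~Riccietti.
Worst-case complexity bounds of directional direct-search methods for
multiobjective optimization. \emph{J. Optim. Theory Appl.} 188, 2021.
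\bibitem{DMS} A.~L. Cust\'odio, J.~F.~A. Madeira, A.~I.~F. Vaz, L.~N. Vicente.
Direct multisearch for multiobjective optimization. \emph{SIAM J. Optim.} 21,
2011.
\bibitem{GLLR} T.~Giovannelli, G.~Liuzzi, S.~Lucidi, F.~Rinaldi. Derivative-free
methods for mixed-integer nonsmooth constrained optimization. \emph{Comput.
Optim. Appl.} 82, 2022.
\bibitem{Graver} J.~E. Graver. On the foundations of linear and integer linear
programming I. \emph{Math. Program.} 9, 1975.
\bibitem{Hastad} J.~H{\aa}stad. Dual vectors and lower bounds for the nearest
lattice point problem. \emph{Combinatorica} 8, 1988.
\bibitem{Hemmecke} R.~Hemmecke. Test sets for integer programs with $\Z$-convex
objective. arXiv:math/0309154.
\bibitem{HOW} R.~Hemmecke, S.~Onn, R.~Weismantel. A polynomial oracle-time
algorithm for convex integer minimization. \emph{Math. Program.} 126, 2011.
\bibitem{HK} T.~Horesh, Y.~Karasik. Equidistribution of primitive vectors, and
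the shortest solutions to their GCD equations. arXiv preprint, 2019.
\bibitem{Larson} J.~Larson, S.~Leyffer, P.~Palkar, S.~M. Wild. A method for
convex black-box integer global optimization. arXiv:1903.11366.
\bibitem{LL} G.~Liuzzi, S.~Lucidi. A derivative-free approach to mixed integer
constrained multiobjective nonsmooth optimization. arXiv:2204.06830.
\bibitem{LLR} G.~Liuzzi, S.~Lucidi, F.~Rinaldi. An algorithmic framework based on
primitive directions and nonmonotone line searches for black-box optimization
problems with integer variables. \emph{Math. Program. Comput.} 12, 2020.
\bibitem{PSS} L.~Paquete, T.~Schiavinotto, T.~St\"utzle. On local optima in
multiobjective combinatorial optimization problems. \emph{Ann. Oper. Res.} 156,
2007.
\bibitem{Scarf} H.~E. Scarf. Neighborhood systems for production sets with
indivisibilities. \emph{Econometrica} 54, 1986.
\bibitem{Teytaud} O.~Teytaud. On the hardness of offline multi-objective
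optimization. \emph{Evol. Comput.} 15, 2007.
\bibitem{Veselov} S.~I. Veselov, D.~V. Gribanov, N.~Yu. Zolotykh, A.~Yu. Chirkov.
A polynomial algorithm for minimizing discrete convic functions in fixed
dimension. \emph{Discrete Appl. Math.} 283, 2020.
\end{thebibliography}

\end{document}
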